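# When Cross-Entropy Equals Sentential Entropy for Cycle-Free Probabilistic Context-Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**—Corazza and Satta showed that a probabilistic context-free grammar trained on trees has derivational entropy equal to its cross-entropy with the training data. We ask which grammars have the corresponding property for sentences, and we answer this question for cycle-free grammars trained to a global optimum. Cross-entropy and sentential entropy agree on every corpus if and only if the set of sentence weightings of the grammar is closed under positive powers. Each of the two inequalities between these quantities corresponds to one half of this closure property. The equality is also equivalent to a structural condition: the strictly positive weightings form a finite union of log-linear families with integer features and nonnegative coefficients. It is undecidable whether a grammar has the property, and some context-free languages have no cycle-free grammar that satisfies even one of the inequalities. For Hidden Markov Models with emissions on arcs, the property is decidable in polynomial space and implies that an unambiguous automaton generates all the distributions of the model. A unigram segmentation model whose lexicon contains all letters has the property exactly when its tokens do not overlap.

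**Index Terms**—Probabilistic context-free grammars, maximum-likelihood estimation, sentential entropy, cross-entropy, ambiguity, log-linear models, Hidden Markov Models.

## 1 Introduction

A probabilistic context-free grammar (PCFG) defines two distributions, one over parse trees and one over sentences. The first is used to choose among analyses. The second is used when the grammar serves as a model of text or of biological sequences [1], [2]. If the grammar is ambiguous, the probability of a sentence is a sum over several trees, and the two distributions can behave quite differently.

Rule probabilities are usually chosen to minimize the cross-entropy with some training distribution. Corazza and Satta [3] proved that, for training on trees, the minimum equals the derivational entropy of the resulting grammar. They also treated training on sentences. In that case their equality still concerns trees, since it applies after each training sentence has been completed with a distribution over its parses.

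In this paper, we compare two quantities that involve sentences only:

- the minimal cross-entropy between a corpus and the sentence distribution of the grammar, and
- the entropy of the sentence distribution that attains this minimum, called the sentential entropy.

We call a grammar *calibrated* if they coincide for every corpus. A calibrated grammar, once trained, finds its own output exactly as surprising on average as its training data. Unambiguous grammars are calibrated by [3]. We ask which other grammars are. Throughout, grammars are cycle-free, each rule has its own parameter, and training means global optimization.

Our main result is that a grammar is calibrated if and only if it can absorb a change of temperature. That is, whenever its rules can be weighted to give each sentence $w$ a total weight $F(w)$, they can also be weighted to give $F(w)^\beta$, for every $\beta>0$. Closure for $\beta\ge1$ alone is equivalent to the cross-entropy never being below the entropy. Closure for $\beta\le 1$ alone is equivalent to the opposite inequality.

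We then show that the condition is very rigid. A calibrated grammar is, on sentences, a finite union of sign-constrained log-linear models. Even a single inequality forces the numbers of parses of all sentences to be products of finitely many primes. From this we obtain undecidability, languages on which every grammar fails, and a reduction of calibrated Hidden Markov Models (HMMs) to unambiguous automata. For the unigram segmentation models used in tokenization [4], with all letters in the lexicon, we give a combinatorial classification.

The earlier work that we know provides sufficient conditions. For log-linear models, the equality follows from moment matching [5]. Braverman et al. [6] showed that it holds once a temperature parameter has been fitted, and the easy direction of our main result is their argument. The equality has since been studied for neural language models [7], [8]. We have not found a converse in this literature, for grammars or for other models with hidden variables. Our proof of the converse adapts the distance argument of Bony [9] and Brezis [10] for sets invariant under a flow. The perturbation in Section 4 is related to the logarithmic Voronoi cells of [11], and our arguments with exponential sums are elementary relatives of Ax's theorem [12]. The families in Section 6 are analogues of the toric cubes of [13]. The reduction to unambiguous automata uses a theorem of Bell and Smertnig [14].

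The paper is organized as follows. Section 2 fixes notation, and Section 3 collects properties of the estimator. Section 4 derives an algebraic condition that is necessary for either inequality. Section 5 proves the main result, and Section 6 derives the structure of calibrated grammars and its consequences. Section 7 treats finite-state models, and Section 8 concludes.

## 2 Preliminaries

We follow [15] for formal languages. Let $G=(N,\Sigma,R,S)$ be a context-free grammar without useless symbols, with nonempty alphabet $\Sigma$ and nonempty language $L$. We write $y(t)$ for the yield of a parse tree $t$, $f(r,t)$ for the number of occurrences of rule $r$ in $t$, and $f(A,\alpha)$ for the number of occurrences of $A$ in a string $\alpha$. We put $\langle w\rangle=|w|+1$ and $b=\ln(2|\Sigma|)$, so that $\sum_w e^{-b\langle w\rangle}$ is finite. The letter $C$ denotes constants that may change from line to line, and $0\ln0=0$.

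We always assume that $G$ is *cycle-free*, meaning that no derivation $A\Rightarrow^+A$ exists. A chain of tree nodes with the same yield then has length at most $|N|$. Hence there is a constant $\kappa$ such that every tree $t$ has at most $\kappa\langle y(t)\rangle$ rule occurrences.

With one variable $x_r$ for each rule, the *inside polynomial* of $w\in L$ is

$$P_w(x)=\sum_{y(t)=w}\ \prod_{r\in R}x_r^{f(r,t)}.\tag{1}$$

For a nonnegative real vector $x$, the function $P(x):w\mapsto P_w(x)$ is a *weighting* of $G$. Let $W$ be the set of all weightings. By the bound on tree size, each $F\in W$ satisfies

$$|\ln F(w)|\le C\langle w\rangle\quad\text{whenever }F(w)>0,\tag{2}$$

with $C$ depending on $F$. A nonnegative vector $\theta$ is *proper* if its entries sum to one over the rules of each nonterminal. We then write $p_\theta=P(\theta)$, and $p_\theta(t)$ for the probability of a tree. Proper vectors form a compact set, and $\sum_wp_\theta(w)\le1$.

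We need three closure properties.

- **(W1)** If $F\in W$ and $c,z>0$, then $w\mapsto cz^{|w|}F(w)$ is in $W$.
- **(W2)** If $F\in W$ has a finite nonzero sum $Z$, then $F/Z=p_\theta$ for some proper $\theta$.
- **(W3)** If $F_n\in W$ converges pointwise to $F$, and $F_n(w)\le e^{C\langle w\rangle}$ for all $n$ and $w$, then $F\in W$.

For (W1), multiply the weight of each rule $A\to\alpha$ by $z$ for every terminal in $\alpha$, by $1/c$ for every $S$ in $\alpha$, and by $c$ if $A=S$.

Property (W2) is the usual renormalization [16]. For each nonterminal $A$ that occurs in a parse tree of positive weight, the total weight $Z_A$ of the trees rooted in $A$ is positive and finite. Replace each positive weight $x_{A\to\alpha}$ used in such a parse tree by $x_{A\to\alpha}Z_A^{-1}\prod_BZ_B^{f(B,\alpha)}$. Give the other rules of these nonterminals probability zero, and choose the remaining probabilities arbitrarily.

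For (W3), we may assume $F\ne0$, since $0=P(0)$. By (W1) we may also assume $F_n(w)\le e^{-b\langle w\rangle}$. The sums $Z_n$ of the $F_n$ then converge to the sum $Z$ of $F$. Write $F_n/Z_n=p_{\theta_n}$. Any limit point $\theta$ of the $\theta_n$ gives $F=Zp_\theta\in W$.

A *source* is a probability distribution on $L$ with finite mean length. A *corpus* is a source with finite support and rational values, that is, the empirical distribution of a finite sample. Corpora are dense among sources for the distance

$$\rho(p,p')=\sum_w\langle w\rangle\,|p(w)-p'(w)|.$$

The cross-entropy and the entropy are

$$H(p\|m)=-\sum_wp(w)\ln m(w),\qquad H(p)=H(p\|p).$$

For $0\le s\le1$ we have $0\le-s\ln s\le b\langle w\rangle s+e^{-b\langle w\rangle}$. It follows that the entropy is finite and $\rho$-continuous on sources.

A *fit* of a source $p$ is a weighting $m=p_\theta$ that minimizes $H(p\|p_\theta)$ over all proper $\theta$. For a corpus, this is a maximum-likelihood estimate. The *gap* of the fit is

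$$\Delta(p,m)=H(p\|m)-H(m).\tag{3}$$

The grammar is *calibrated* if every fit of every corpus has gap zero.

Finally, we use the function

$$\psi(s)=e^s-1-s\ \ge\ \tfrac13\min(s^2,|s|).\tag{4}$$

## 3 Estimation from Sentence Distributions

This section establishes two properties of fits. The first is essentially the preservation of expected rule frequencies from [3], [16].

> **(F1)** Every source has a fit. Each fit $m$ is a probability distribution with the same mean length as the source, and $\sum_wm(w)z^{|w|}<\infty$ for some $z>1$.

The function $\theta\mapsto H(p\|p_\theta)$ is lower semicontinuous by Fatou's lemma, and it is finite for positive $\theta$ by (2). It therefore attains a finite minimum.

Let $\theta$ be a minimizer. Draw $w$ from $p$, and then a parse $t$ of $w$ with probability $p_\theta(t)/p_\theta(w)$. Let $n_r<\infty$ be the expectation of $f(r,t)$, and let $n_A$ be the sum of $n_r$ over the rules of $A$. Put $\theta'_r=n_r/n_A$ for the rules of each $A$ with $n_A>0$, and $\theta'_r=\theta_r$ otherwise. Jensen's inequality gives

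$$0\le H(p\|p_{\theta'})-H(p\|p_\theta)\le\sum_{r:\,n_r>0}n_r\ln\frac{\theta_r}{\theta'_r}.$$

By the information inequality, the last sum is negative unless $\theta'=\theta$. Thus $\theta'=\theta$.

Restrict attention to the nonterminals with $n_A>0$. These are exactly the ones reachable from $S$ through rules of positive probability. Let $M_{AB}=\sum_\alpha\theta_{A\to\alpha}f(B,\alpha)$, and let $e_S$ be the unit row vector at $S$. Counting nodes as roots or as children gives $n=e_S+nM$ for the row vector $n=(n_A)$. Hence $\sum_ke_SM^k\le n$, and by reachability $M$ has spectral radius less than one.

Derivations under $\theta$ therefore terminate almost surely. Their expected nonterminal counts are $e_S(I-M)^{-1}=n$, and their expected rule counts are $n_A\theta_r=n_r$. Sentence length is linear in the rule counts, so the mean lengths agree.

For the last claim, let $v=(I-M)^{-1}\mathbf 1$. For small $\epsilon>0$,

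$$\sum_\alpha\theta_{A\to\alpha}\prod_B(1+\epsilon v_B)^{f(B,\alpha)}=1+\epsilon(v_A-1)+O(\epsilon^2)<1+\epsilon v_A.$$

These inequalities persist when the left sides are multiplied by some $z_0>1$. Induction on tree height then bounds the expectation of $z_0^{\text{number of rules}}$, for trees rooted in $A$, by $1+\epsilon v_A$. Each rule emits boundedly many terminals, so (F1) follows.

The second property lets us pass between corpora and infinite distributions.

> **(F2)** Let sources $p_n$ converge in $\rho$ to a source $p$, and let $m_n$ be a fit of $p_n$. Then $H(p_n\|m_n)\to\min_\theta H(p\|p_\theta)$. Along a subsequence, $\Delta(p_n,m_n)\to\Delta(p,m)$ for some fit $m$ of $p$.

Let $\theta$ be optimal for $p$, let $\theta^0$ be positive and proper, and put $\theta^\epsilon=(1-\epsilon)\theta+\epsilon\theta^0$. Then $p_{\theta^\epsilon}(w)\ge(1-\epsilon)^{\kappa\langle w\rangle}p_\theta(w)$. Using (2),

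$$\limsup_nH(p_n\|m_n)\le H(p\|p_{\theta^\epsilon})\le H(p\|p_\theta)+O(\epsilon).$$

Take any subsequence along which the parameters of $m_n$ converge, and let $m$ be the limiting weighting. Fatou's lemma gives $H(p\|m)\le\liminf H(p_n\|m_n)$ along it. So $m$ is a fit of $p$, and the minimal values converge.

By (F1), the mean lengths of the $m_n$ converge to that of $m$. Scheffé's lemma gives $\rho(m_n,m)\to0$ along the subsequence, so $H(m_n)\to H(m)$. This proves (F2).

A simple example shows that the gap need not vanish. For the rules $S\to SS$ and $S\to a$, with probabilities $s$ and $1-s$, the sentence $a^{k+1}$ has probability $c_ks^k(1-s)^{k+1}$, where $c_k$ is the $k$th Catalan number. All corpora of mean length two have the same fit $m$, with $s=1/3$, and

$$\Delta(p,m)=E_m\ln c_k-E_p\ln c_k.$$

Since $E_mk=1$ and $c_k<4^k$ for $k\ge1$, we have $0<E_m\ln c_k<\ln4$. The corpus consisting of $aa$ thus has a positive gap. The corpus with $n-1$ copies of $a$ and one copy of $a^{n+1}$ has $E_p\ln c_k=(\ln c_n)/n\to\ln4$, so its gap is negative for large $n$.

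## 4 Gaps of Both Signs

For a finite set $U\subseteq L$, the family $P_U=(P_w)_{w\in U}$ is *algebraically dependent* if $Q(P_U)=0$ for some nonzero real polynomial $Q$. It is *multiplicatively dependent* if $\prod_{w\in U}P_w^{k_w}=1$ for integers $k_w$ that are not all zero. The second condition implies the first. We call $G$ *toric* if the first implies the second for every $U$. We prove the following.

> **Result 1.** If a cycle-free grammar is not toric, then there is a corpus all of whose fits have positive gap, and a corpus all of whose fits have negative gap.

Choose a minimal $U$ such that $P_U$ is algebraically dependent and multiplicatively independent. Its proper subfamilies are algebraically independent. Let $Q(\xi)=\sum_nc_n\xi^n$, in variables $\xi=(\xi_w)_{w\in U}$, be a nonzero polynomial of least degree with $Q(P_U)=0$. By (W1), each homogeneous component of $Q$ vanishes on all weightings, so we may take $Q$ homogeneous. For positive $\xi$, define

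$$v_w(\xi)=\xi_w\frac{\partial Q}{\partial\xi_w}(\xi),\qquad D(\xi)=\sum_{w\in U}v_w(\xi)\ln\xi_w.$$

Where $Q(\xi)=0$, Euler's identity gives

$$\sum_{w\in U}v_w(\xi)=0,\qquad D(c\xi)=c^{\deg Q}D(\xi)\quad(c>0).\tag{5}$$

Let $B=(0,\eta)^R$, with $\eta$ so small that $\sum_w\langle w\rangle P_w(x)<\infty$ on $B$. We first show that $D(P_U(x))$ is not identically zero on $B$. Outside a null set, a point $x\in B$ and its image $\xi=P_U(x)$ satisfy three conditions:

1. The gradient of $Q$ at $\xi$ is nonzero, because $Q$ has least degree.
2. The Jacobian of $P_U$ at $x$ has rank $|U|-1$, by the Jacobian criterion for algebraic independence.
3. The numbers $\ln\xi_w$ are linearly independent over $\mathbb Q$, because each of the countably many rational functions $\prod_w P_w^{k_w}-1$, with $k\ne0$, is nonzero.

Fix such a point. By the first two conditions, the zero set of $Q$ is a smooth hypersurface near $\xi$, and $P_U(B)$ contains a neighborhood of $\xi$ in it.

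Suppose that $D$ vanishes on $P_U(B)$. Then the vector field with components $\xi_w\ln\xi_w$ is tangent to the hypersurface on this neighborhood. Its integral curve through $\xi$ consists of the points $\xi^\beta=(\xi_w^\beta)_{w\in U}$. Thus

$$Q(\xi^\beta)=\sum_nc_n\exp(\beta\,n\cdot\ln\xi)\tag{6}$$

vanishes for $\beta$ near one, and hence for all $\beta$ by analyticity. But the numbers $n\cdot\ln\xi$ are distinct by the third condition, so one term dominates for large $\beta$. This is a contradiction.

By (W2) and (5), there is therefore a strictly positive source $q=p_\theta$ whose restriction $q_U$ has $D(q_U)\ne0$. Put $v(w)=v_w(q_U)$ on $U$ and $v(w)=0$ elsewhere. By (5),

$$p=q+\epsilon v$$

is a strictly positive source for small $|\epsilon|$. We show that $q$ is its only fit when $|\epsilon|$ is small enough.

Let $m=p_{\theta'}$ be a competitor with finite cross-entropy. Then $m$ is strictly positive, and we put $u=\ln(m/q)$. There is a constant $C$, independent of $m$, such that

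$$\Big|\sum_{w\in U}v(w)u(w)\Big|\le C\sum_{w\in U}q(w)\,\psi(u(w)).\tag{7}$$

To see this, let $s=\max_{w\in U}|u(w)|$. The left side is always $O(s)$. It is also the absolute value of the linear term in the Taylor expansion of $Q(q_Ue^{u})$ at $u=0$. Since $Q(q_U)=Q(m_U)=0$, it is $O(s^2)$ for $s\le1$. Now (7) follows from (4).

Since $\sum_wm(w)\le1$, we have $-\sum_wq(w)u(w)\ge\sum_wq(w)\psi(u(w))$. Consequently,

$$H(p\|m)-H(p\|q)=-\sum_wp(w)u(w)\ge(1-C|\epsilon|)\sum_wq(w)\psi(u(w)).$$

For $C|\epsilon|<1$, this is positive unless $m=q$. So $q$ is the only fit of $p$, and its gap is

$$\Delta(p,q)=-\epsilon D(q_U).\tag{8}$$

This takes either sign, according to the sign of $\epsilon$. By (F2), all fits of all corpora close enough to $p$ have gaps of the same sign as (8). Result 1 is proved.

We next record what it means to be toric. Let $G$ be toric, and choose $s_1,\dots,s_d\in L$ such that the $P_{s_i}$ form a maximal algebraically independent family. Here $d\le|R|$. Each $w\in L$ then satisfies a relation

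$$P_w^{\,k}=\prod_{i=1}^dP_{s_i}^{\,k_i},\qquad k\ge1,\tag{9}$$

with integer exponents, and the ratios $\varphi_i(w)=k_i/k$ are uniquely determined. Let $\pi_1,\dots,\pi_J$ be the prime factors of $P_{s_1}\cdots P_{s_d}$ in $\mathbb Z[x]$, including integer primes. Unique factorization and (9) give

$$P_w=\pm\prod_{j=1}^J\pi_j^{\,a_j(w)},\qquad a_j(w)\in\{0,1,2,\dots\}.\tag{10}$$

The integer vectors $a(s_i)$ are linearly independent, and $a(w)=\sum_i\varphi_i(w)a(s_i)$. Hence the numbers $\varphi_i(w)$ have a common denominator.

Relation (10) gives a simple test. *If, for some nonnegative integer rule weights, the nonzero sentence weights have infinitely many prime divisors, then gaps of both signs occur.* For unit weights, the sentence weights are the numbers of parses.

As an example, take any cycle-free grammar that includes the rules $S\to SS$ and $S\to a$. Give these two rules weight one and all others weight zero. The sentence weights are the Catalan numbers, and every prime in the interval $(k+1,2k]$ divides $c_k$. So the test applies.

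## 5 Cross-Entropy and Sentential Entropy

We now prove the main result of the paper. Powers of weightings are taken pointwise.

> **Result 2.** For a cycle-free grammar, the following conditions are equivalent.
>
> 1. Every corpus has a fit with $\Delta\ge0$.
> 2. $F^\beta\in W$ for all $F\in W$ and all $\beta\ge1$.
> 3. Every fit of every source has $\Delta\ge0$.
>
> The same holds with $\Delta\le0$ in place of $\Delta\ge0$ and $0<\beta\le1$ in place of $\beta\ge1$. In particular, the grammar is calibrated if and only if $W$ is closed under all positive powers.

Condition 3 implies condition 1 by (F1). To derive condition 3 from condition 2, we argue as in [6]. Let $m$ be a fit of $p$. By (2) and (F1), the sum $Z(\beta)=\sum_wm(w)^\beta$ is finite and differentiable near $\beta=1$, with $Z'(1)=-H(m)$. Therefore

$$\frac{d}{d\beta}H\big(p\,\big\|\,m^\beta/Z(\beta)\big)\Big|_{\beta=1}=H(p\|m)-H(m)=\Delta(p,m).\tag{11}$$

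By condition 2 and (W2), the distribution $m^\beta/Z(\beta)$ competes with $m$ for $\beta$ on one side of one. The optimality of $m$ gives the required sign.

It remains to derive condition 2 from condition 1. The idea is to train the grammar on a power of one of its own weightings, and to show that the error of this training cannot move away from zero as the exponent varies.

Assume condition 1, in either version. By Result 1, $G$ is toric. By (F2) and the density of corpora, every source has a fit whose gap has the assumed sign. Let

$$\Lambda=\{\ln F:\ F\in W,\ F(w)>0\text{ for all }w\in L\}.$$

By (9), $\Lambda$ lies in the real vector space $V$ spanned by $\varphi_1,\dots,\varphi_d$. We use the values $\lambda(s_i)$ as coordinates of $\lambda\in V$, and put $\|\lambda\|=\max_i|\lambda(s_i)|$.

By the Jacobian criterion, $\Lambda$ has nonempty interior in $V$. So it contains a basis of $V$, and (2) yields

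$$|\lambda(w)|\le C\|\lambda\|\langle w\rangle\qquad(\lambda\in V,\ w\in L).\tag{12}$$

It follows from (W3) that $\Lambda$ is closed in $V$. It follows from (W1) that $V$ contains the constant functions. These facts use only that $G$ is toric.

Fix $\lambda\in\Lambda$ and a compact interval $I\subset(0,\infty)$ with one in its interior. By (W1), subtracting a multiple of $\langle w\rangle$ from $\lambda$ does not affect whether $\beta\lambda\in\Lambda$. We may thus assume that $\beta\lambda(w)\le-(b+2)\langle w\rangle$ for all $\beta\in I$. Let $p_\beta$ be the source proportional to $e^{\beta\lambda}$, and put $\ell_\beta=\ln p_\beta\in V$. Uniformly for $\beta\in I$,

$$p_\beta(w)\le Ce^{-(b+2)\langle w\rangle},\qquad|\ell_\beta(w)|\le C\langle w\rangle.\tag{13}$$

These bounds justify the termwise differentiations below. Define the training error

$$h(\beta)=\min_\theta H(p_\beta\|p_\theta)-H(p_\beta)\ge0.$$

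This function is continuous by (F2), and $h(1)=0$ by (W2). If $h(\beta)=0$, then $p_\beta$ is its own fit, and so $\beta\lambda\in\Lambda$.

Fix $\beta$, and abbreviate $p=p_\beta$ and $\ell=\ell_\beta$. Choose a fit $m$ of $p$ whose gap has the assumed sign. This fit is a strictly positive probability distribution, so $u=\ln m-\ell$ lies in $V$, and

$$h(\beta)=-E_p\,u=E_p\,\psi(u).\tag{14}$$

Keep only the terms $w=s_i$ in the last expectation. By (4), (12) and (13), there is an $\eta>0$, independent of $\beta\in I$, such that

$$h(\beta)\le\eta\quad\Longrightarrow\quad\|u\|^2\le Ch(\beta)\ \text{ and }\ |u(w)|\le\langle w\rangle\text{ for all }w.\tag{15}$$

Now hold $m$ fixed and let $K(\gamma)=H(p_\gamma\|m)-H(p_\gamma)$. Then $h\le K$, with equality at $\gamma=\beta$. The derivative of $\ell_\gamma$ at $\beta$ is

$$\lambda-E_p\lambda=\frac{\ell+H(p)}{\beta},$$

which has mean zero under $p$. Hence

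$$\beta K'(\beta)=-E_p\big[(\ell+H(p))\,u\big]=H(p)\,h(\beta)-E_p[\ell u].$$

On the other hand,

$$\Delta(p,m)=\sum_w\big(m(w)-p(w)\big)\ln m(w)=E_p\big[(e^u-1)(\ell+u)\big].$$

When we add these two expressions, the terms of first order in $u$ cancel:

$$\beta K'(\beta)+\Delta(p,m)=H(p)\,h(\beta)+E_p\big[\ell\,\psi(u)+u(e^u-1)\big].\tag{16}$$

Suppose that $h(\beta)\le\eta$. By (12), (13) and (15), the expression in the last brackets has absolute value at most $C\|u\|^2\langle w\rangle^3e^{\langle w\rangle}$. Its expectation is therefore $O(\|u\|^2)$, and we obtain

$$\big|\beta K'(\beta)+\Delta(p,m)\big|\le Ch(\beta),\tag{17}$$

with $C$ independent of $\beta\in I$.

In the version with $\Delta\ge0$, relation (17) bounds the upper right derivative of $h$:

$$\limsup_{\delta\downarrow0}\frac{h(\beta+\delta)-h(\beta)}{\delta}\le K'(\beta)\le Ch(\beta).$$

So the continuous function $e^{-C\beta}h(\beta)$ is nonincreasing on every interval where $h\le\eta$. In particular, $h$ vanishes on a right neighborhood of each of its zeros. Since $h(1)=0$ and $h$ is continuous, it vanishes at all $\beta\ge1$ in $I$.

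In the version with $\Delta\le0$, relation (17) gives

$$\limsup_{\delta\downarrow0}\frac{h(\beta-\delta)-h(\beta)}{\delta}\le-K'(\beta)\le Ch(\beta).$$

The same argument, run leftward, shows that $h$ vanishes at all $\beta\le1$ in $I$.

Since $I$ was arbitrary, condition 2 holds for strictly positive weightings. For a general $x\ge0$, the function $P(x)^\beta$ is the limit of $P(x+\epsilon\mathbf1)^\beta$ as $\epsilon\downarrow0$, and (W3) applies. This completes the proof of Result 2.

Some examples show that all cases occur. For an unambiguous grammar, each $P_w$ is a monomial with coefficient one, so $P(x)^\beta=P(x^\beta)$ and we recover the equality of [3]. The ambiguous grammar $S\to Sa\mid aS\mid a$, also considered in [3], has $P_{a^n}=(x_1+x_2)^{n-1}x_3$ and is calibrated as well.

Next, write $F_i=F(a^i)$. The grammar

$$S\to AB,\qquad A\to a\mid\varepsilon,\qquad B\to a\mid\varepsilon$$

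has as weightings the nonnegative triples with $F_1^2\ge4F_0F_2$. This set is closed under powers $\beta\ge1$. The triple $(1,2,1)$ shows that it is closed under no power $\beta<1$. So the gap is never negative and is sometimes positive. The grammar

$$S\to AA\mid aa\mid\varepsilon,\qquad A\to a\mid\varepsilon$$

has the weightings with $F_1^2\le4F_0F_2$. Its gap is never positive and is sometimes negative.

## 6 Structure of Calibrated Grammars

Weightings are defined by polynomials, while real powers are transcendental operations. We now show that the two are compatible only in a polyhedral situation. The set $\Lambda$ is defined as in Section 5, for any grammar.

> **Result 3.** For a cycle-free grammar $G$, the following conditions are equivalent.
>
> 1. $G$ is calibrated.
> 2. $\{F^2:F\in W\}=W$.
> 3. $\Lambda$ is a finite union of sets of the form $\{c_1\chi_1+\dots+c_k\chi_k:\ c_1,\dots,c_k\ge0\}$, where the $\chi_j$ are integer-valued functions on $L$.

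Condition 1 implies condition 2 by Result 2. Under condition 3, the strictly positive weightings are closed under positive powers. By (W3) so is $W$, and Result 2 gives condition 1.

Assume condition 2. Then $G$ is toric. Otherwise, with $Q$ and $\xi$ as in Section 4, the sum (6) would vanish at $\beta=2^j$ for every $j\ge0$, although one of its terms dominates.

We can therefore view $\Lambda$ as a closed subset of $\mathbb R^d$, with $2\Lambda=\Lambda$. Its coordinatewise exponential is the image, under $x\mapsto(P_{s_i}(x))_i$, of the set of $x\ge0$ for which $P(x)$ is strictly positive. Membership in the latter set depends only on which entries of $x$ vanish. So $\exp\Lambda$ is semialgebraic by the Tarski–Seidenberg theorem [17].

Let $X\subseteq\mathbb R^d$ be any set such that $2X=X$ and $\exp X$ is semialgebraic. We claim that $X$ is a finite union of sets, each defined by finitely many homogeneous linear equations and strict inequalities with rational coefficients. We use induction on $d$, the case $d=0$ being trivial.

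Let $Q(\xi)=\sum_nc_n\xi^n$ now be the product of the nonzero polynomials in a description of $\exp X$. Then $Q(e^\lambda)=0$ for each $\lambda$ on the boundary of $X$. This boundary is invariant under doubling, so

$$\sum_nc_n\exp(2^j\,n\cdot\lambda)=0\qquad\text{for all }j\ge0.$$

No term can dominate, and hence $(n-n')\cdot\lambda=0$ for two distinct exponent vectors $n,n'$ of $Q$.

The boundary of $X$ thus lies in finitely many rational hyperplanes through the origin. Each open chamber of these hyperplanes is connected and misses the boundary, so it is contained in $X$ or disjoint from $X$. In each hyperplane, choose a basis of integer vectors. In the resulting coordinates, the part of $X$ in the hyperplane is invariant under doubling, and its exponential is the preimage of $\exp X$ under a Laurent monomial map. The induction hypothesis applies, and the claim follows.

Since $\Lambda$ is closed, it is the union of the closures of its nonempty pieces. These are cones with finitely many rational generators. The values $\varphi_i(w)$ have a common denominator, so the generators can be scaled to integer-valued functions on $L$. This proves Result 3.

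In particular, a calibrated grammar has $0\in\Lambda$. By (W1) and (W2), it can give all the sentences of $L$ positive probabilities that depend on their length alone. We turn to two further consequences of the theory, of which the first concerns languages.

> **Result 4.** If the series $\sum_{w\in L}z^{|w|}$ is transcendental, then every cycle-free grammar for $L$ has gaps of both signs, in the sense of Result 1.

We show that this series is algebraic when $G$ is toric. For $\lambda\in V$, consider the formal series $\Phi_\lambda(z)=\sum_we^{\lambda(w)}z^{|w|}$. If $\lambda\in\Lambda$, it is the length generating series of a weighted cycle-free grammar, and is therefore algebraic over $\mathbb R(z)$ [18].

Let $X_k$ be the set of $\lambda\in V$ for which the series $z^i\Phi_\lambda^j$, with $0\le i,j\le k$, are linearly dependent. This is the common zero set of the maximal minors of their coefficient matrix, and these minors are analytic functions of $\lambda$. The sets $X_k$ cover $\Lambda$, which has nonempty interior. So some $X_k$ has positive measure, and it must then be all of $V$. Taking $\lambda=0$ proves Result 4.

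An example is Goldstine's context-free language, which consists of the strings $a^{n_1}b\cdots a^{n_k}b$ with $n_j\ne j$ for some $j$. Its series is transcendental [19].

> **Result 5.** It is undecidable whether a cycle-free linear grammar is calibrated. The same holds for each of the two one-sided properties in Result 2.

Take an instance $(u_i,v_i)$ of Post's correspondence problem [15], with nonempty strings, and new letters $c_i$. Form the grammar

$$S\to A\mid B,\qquad A\to u_iAc_i\mid u_ic_i,\qquad B\to v_iBc_i\mid v_ic_i.$$

If the instance has no solution, this grammar is unambiguous and hence calibrated.

Suppose that there is a solution with $k$ indices. Give weight two to the rules of $A$ and weight one to the other rules. Repeating the solution $2^j$ times produces a sentence of weight $2^{k2^j}+1$. These numbers are pairwise coprime, so gaps of both signs occur by the test of Section 4. This proves Result 5.

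## 7 Application to Finite-State Models

### 7.1 Hidden Markov Models

As in [3], we consider HMMs with emissions on arcs, and identify them with grammars whose rules have the forms $A\to aB$ and $A\to\varepsilon$. Such grammars are cycle-free.

> **Result 6.** Let $G$ have the above form. If $G$ has either one-sided property in Result 2, then there is a single unambiguous right-linear grammar for $L$ that realizes every weighting of $G$. Whether $G$ is calibrated can be decided in polynomial space.

For the first claim we use the following theorem of Bell and Smertnig [14, Theorem 1.2]. Consider a rational series over a completely integrally closed domain, and suppose that its nonzero coefficients lie in a finitely generated multiplicative subgroup of the fraction field. Then the series is recognized by an unambiguous weighted automaton with weights in that domain.

The ring $\mathbb Z[x]$ has unique factorization, so it is completely integrally closed. The series $\sum_wP_w\,w$ is rational over this ring. By Result 1 and (10), its nonzero coefficients lie in the group generated by $-1,\pi_1,\dots,\pi_J$. We obtain an unambiguous automaton for $L$ in which the only accepting path for $w$ has weight $P_w$.

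Given $x\ge0$, evaluate the weights of this automaton at $x$ and take absolute values. The path for $w$ then has weight $P_w(x)$. The right-linear grammar of the automaton is the one required. By (W2), it generates every sentence distribution of the HMM with proper rule probabilities.

For the second claim, Result 3 says that $G$ is calibrated exactly when

$$\forall x\ge0\ \ \exists x',x''\ge0:\qquad P(x')=P(x)^2\ \text{ and }\ P(x'')^2=P(x).\tag{18}$$

By the product construction, each equality states that a real weighted automaton with $n=|N|+|N|^2$ states assigns zero to every string. It suffices to test strings of length less than $n$. Let the automaton have initial vector $\iota$, transition matrices $\mu(a)$ and final vector $\omega$. The sum of the squared weights of those strings is

$$\sum_{k<n}(\iota\otimes\iota)\Big(\sum_{a\in\Sigma}\mu(a)\otimes\mu(a)\Big)^k(\omega\otimes\omega).$$

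We set this sum to zero and introduce existential variables for the intermediate vectors. Then (18) becomes a sentence over the reals of polynomial size, with polynomials of bounded degree and two blocks of quantifiers. Such sentences are decidable in polynomial space [20]. This proves Result 6.

As an example, consider a fully connected HMM with at least two nonfinal states $S,B$ and a final state $E$. Give weight one to the rules

$$S\to aS,\quad S\to aB,\quad B\to aS,\quad S\to aE,\quad E\to\varepsilon,$$

and weight zero to all others. The sentence weights are the Fibonacci numbers, which have infinitely many prime divisors. Every such HMM therefore has gaps of both signs.

### 7.2 Unigram Segmentation

A *lexicon* is a finite set of nonempty strings, called tokens, that contains every letter of $\Sigma$. Its grammar has the rule $S\to\varepsilon$, with weight $x_\varepsilon$, and a rule $S\to uS$, with weight $x_u$, for each token $u$. An *overlap* is a triple of nonempty strings $(w_1,w_2,w_3)$ such that $w_1w_2$ and $w_2w_3$ are tokens, possibly the same one.

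> **Result 7.** The grammar of a lexicon is calibrated if and only if the lexicon has no overlap.

Suppose there is no overlap. Any two token occurrences in a string are then disjoint or nested. The maximal occurrences partition the string, and every segmentation refines this partition. Let $g_u$ be the total weight of the segmentations of token $u$. Then $P_w=x_\varepsilon\prod g_u$, where the product runs over the maximal occurrences in $w$.

For a letter $a$ we have $g_a=x_a$. For a longer token we have $g_u=x_u+\prod g_{u'}$, where the product runs over the maximal occurrences of shorter tokens in $u$. So $g$ ranges over all nonnegative vectors that satisfy the inequalities $g_u\ge\prod g_{u'}$. Positive powers preserve these inequalities, and Result 2 applies.

Conversely, suppose the grammar is calibrated. Let $F=P(x)$, where $x_\varepsilon=1$ and $x_a=1$ for every letter $a$. By Result 2, we can write $F^\beta=P(x(\beta))$ for each $\beta>0$. Evaluating at $\varepsilon$ and at the letters gives $x_\varepsilon(\beta)=x_a(\beta)=1$. For a longer token $u$ we have $1+x_u(\beta)\le F(u)^\beta$, so $x_u(\beta)=O(\beta)$ as $\beta\to0$.

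Let $|w|_u$ be the number of occurrences of $u$ in $w$. For each fixed $w$,

$$F(w)^\beta=1+\sum_{|u|\ge2}x_u(\beta)\,|w|_u+O(\beta^2).$$

Along some sequence $\beta\to0$, all the ratios $x_u(\beta)/\beta$ converge to numbers $c_u\ge0$. Hence

$$\ln F(w)=\sum_{|u|\ge2}c_u\,|w|_u.\tag{19}$$

Assume that an overlap exists, and choose one with $|w_1|+|w_3|$ minimal. For a function $\chi$ on strings, put

$$\delta\chi=\chi(w_1w_2w_3)+\chi(w_2)-\chi(w_1w_2)-\chi(w_2w_3).$$

If $\chi(w)=|w|_u$, then $\delta\chi$ counts the occurrences of $u$ in $w_1w_2w_3$ that lie neither in the prefix $w_1w_2$ nor in the suffix $w_2w_3$. So (19) implies $\delta\ln F\ge0$.

Now give weight $\tau>0$ to the tokens $w_1w_2$ and $w_2w_3$, and weight zero to all other tokens of length at least two. Let $N_1(w)$ count the occurrences of the chosen tokens in $w$. Let $N_2(w)$ count the unordered pairs of distinct such occurrences that intersect. Then

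$$F=1+\tau N_1+\tau^2\Big(\binom{N_1}{2}-N_2\Big)+O(\tau^3),$$

and therefore

$$\ln F=\tau N_1-\tau^2\big(\tfrac12N_1+N_2\big)+O(\tau^3).\tag{20}$$

We have $\delta N_1=0$. Indeed, an occurrence counted by $\delta N_1$ would have the form $w_1'w_2w_3'$, where $w_1'$ is a nonempty suffix of $w_1$ and $w_3'$ is a nonempty prefix of $w_3$. It is shorter than $w_1w_2w_3$, so by symmetry we may assume $w_1=w_1''w_1'$ with $w_1''$ nonempty. Then $(w_1'',\,w_1'w_2,\,w_3')$ is an overlap that contradicts minimality.

The number $\delta N_2$ counts the intersecting pairs that lie wholly in neither the prefix nor the suffix. The prefix and the suffix themselves form such a pair, so $\delta N_2\ge1$. By (20), $\delta\ln F<0$ for small $\tau$. This contradiction proves Result 7.

For example, the lexicon $\{a,b,ab\}$ is calibrated, although $(ab)^n$ has $2^n$ parses. The lexicon $\{a,aa\}$ is not. Its parse counts are Fibonacci numbers, so it has gaps of both signs.

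## 8 Concluding Remarks

On trees, the equality of minimal cross-entropy and entropy holds for every grammar. On sentences, we have shown that it holds for a cycle-free grammar exactly when the weightings are closed under positive powers, or equivalently when their logarithms form a finite union of rational polyhedral cones. Although the statement concerns finite corpora, both steps of the converse rely on training from infinite distributions, the setting introduced in [3].

For HMMs, calibration implies that an unambiguous automaton generates all the distributions of the model. We have not settled the corresponding question for general grammars. In particular, we do not know whether an inherently ambiguous language can have a calibrated grammar. By Result 4, such a language would need an algebraic generating series.
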